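# Number of penalties required for nonconvexity control to approach the Bayes-optimal algorithmic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of Bernoulli–Gaussian signals from noiseless Gaussian measurements by approximate message passing (AMP) based on separable penalties, as described by its state evolution. Nonconvexity control improves this algorithm by changing the penalty during the run. We ask how many different penalties it needs. Let $\alpha_n$ be the infimum of the compression ratios at which perfect reconstruction is possible with $n$ arbitrary penalties, when the step of the proximal map may be tuned freely at every iteration. For every signal density in $(0,1)$ and every $n$, we prove that $\alpha_n$ is strictly larger than the algorithmic limit $\alpha_{\rm BO}$ of the Bayes-optimal method. The gap equals $q^{\,n+o(n)}$, where $q\in(0,1)$ is given explicitly by the posterior mean at the spinodal point. The base $q$ tends to $5-2\sqrt6$ in the dense limit and to $1$ in the sparse limit. In the dense limit, any single penalty loses more than 11% of the Bayes-optimal saving $1-\alpha_{\rm BO}$.

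## 1. Introduction

In compressed sensing, a sparse vector $\boldsymbol x^0\in\mathbb R^N$ is to be recovered from $\boldsymbol y=A\boldsymbol x^0\in\mathbb R^M$ with $M<N$ [1, 2]. The usual approach is to solve

$$\min_{\boldsymbol x}\ \sum_{i=1}^N J(x_i)\quad\text{subject to}\quad \boldsymbol y=A\boldsymbol x \tag{1}$$

for a penalty $J$. When $A$ is Gaussian, approximate message passing (AMP) is an inexpensive algorithm associated with (1), and its error is tracked by a recursion called state evolution (SE) [3, 4]. The benchmark is the Bayes-optimal version of AMP. It succeeds when $\alpha=M/N$ exceeds a spinodal value $\alpha_{\rm BO}$ [5], and it is optimal among general first-order methods [6].

Sakata and Obuchi [7] studied AMP for the nonconvex penalties SCAD [8] and MCP [9]. They found that strong nonconvexity stabilizes the perfect reconstruction but shrinks its basin of attraction. Their remedy, *nonconvexity control*, runs AMP through a list of penalties. The limit they computed for it is close to $\alpha_{\rm BO}$ but worse, and they suggested designing penalties that avoid the shrinkage. Similar gaps were later found numerically for SCAD with one-step replica symmetry breaking [10] and for the log-sum penalty with adaptive smoothing [11].

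Existing theorems do not say whether better design can close such a gap. Particular nonconvex families, including firm thresholding and $\ell_p$, have been analyzed with optimal tuning [12, 13]. Barriers that hold for a whole class of penalties are known under convexity [14, 15]. They rest on the fact that a posterior mean need not be the proximal map of a convex function. This obstruction disappears for nonconvex penalties, because every posterior mean in Gaussian noise is a proximal map [16]. Thus $\alpha_{\rm BO}$ is reached if a new penalty is allowed at every iteration. One might expect finitely many to suffice: one matched to the spinodal point, and a few for the easier parts of the trajectory.

In this study, we show that this expectation is false, and we determine how many penalties are needed. We use the noiseless Bernoulli–Gaussian model of [7] and define success through SE. Penalties are arbitrary, and rescaling a penalty by a positive constant is free. For every signal density in $(0,1)$, no finite list of penalties reaches $\alpha_{\rm BO}$. The least number that brings the limit within $\delta$ of it is

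$$(1+o(1))\,\frac{\log(1/\delta)}{\log(1/q)}\qquad(\delta\to0),$$

with an explicit $q\in(0,1)$. The lower bound applies in particular to every protocol of the type in [7] with finitely many stages. The matching construction uses tuned steps and penalties adapted to the signal distribution.

Sec. 2 defines the reconstruction limit with $n$ penalties. Sec. 3 proves an inequality between two curvatures at the spinodal point. Sec. 4 determines how well one penalty can serve two different noise levels. Sec. 5 combines these results and also bounds the loss of a single penalty for dense signals. Sec. 6 gives a summary and discussion.

## 2. Definition of the reconstruction limit

The components of $\boldsymbol x^0$ are independent copies of $X\sim(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho<1$. The entries of $A$ are independent $\mathcal N(0,1/N)$ variables. We write $G$ for a standard Gaussian variable independent of $X$, and $\phi_v$ for the density of $\mathcal N(0,v)$.

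### 2.1. Estimator under a general penalty

A *penalty* is any function $J:\mathbb R\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. A function $\eta$ is an *estimator of $J$ with step $s>0$* if, for every $y$, the point $\eta(y)$ attains

$$L_s(y)=\min_x\Big\{\tfrac12(x-y)^2+sJ(x)\Big\}. \tag{2}$$

Let $\eta$ and $\tilde\eta$ be estimators of the same penalty with steps $s$ and $\theta s$, where $0<\theta\le1$. Put $x=\eta(y)$ and $\tilde x=\tilde\eta(\tilde y)$. Compare $x$ with $\tilde x$ in both minimization problems, multiply the first inequality by $\theta$, and add. The penalty cancels, leaving

$$(\tilde x-x)\Big(\tilde y-\theta y-(1-\theta)\frac{x+\tilde x}{2}\Big)\ge0. \tag{3}$$

The case $\tilde\eta=\eta$ shows that every estimator is nondecreasing.

### 2.2. State evolution

The variable $Y=X+\sqrt v\,G$ has density $p_v=(1-\rho)\phi_v+\rho\phi_{1+v}$. Let $\|\cdot\|_v$ and $\langle\cdot,\cdot\rangle_v$ be the norm and inner product of $L^2(p_v)$. Write $\mu_v(y)=\mathbb E[X\mid Y=y]$ for the posterior mean and $g(v)$ for its mean squared error. For any function $\eta$,

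$$R(\eta,v):=\mathbb E(\eta(Y)-X)^2=g(v)+\|\eta-\mu_v\|_v^2. \tag{4}$$

The SE of AMP with estimators $\eta_0,\eta_1,\dots$, started from the zero vector, is

$$v_0=\rho/\alpha,\qquad v_{t+1}=R(\eta_t,v_t)/\alpha. \tag{5}$$

If the $\eta_t$ are Lipschitz, the mean squared error of the $t$-th AMP iterate converges almost surely to $\alpha v_t$ as $N\to\infty$ [4]. All estimators that we construct are Lipschitz. Our lower bounds are statements about (5), and they allow discontinuous estimators as well.

We call $\alpha>0$ *achievable with $n$ penalties* if there are penalties $J_1,\dots,J_n$ and a sequence $(\eta_t)$ such that $v_t\to0$, where each $\eta_t$ is an estimator of some $J_i$ with some step $s_t$. Define

$$\alpha_n=\inf\{\alpha:\alpha\text{ is achievable with }n\text{ penalties}\},\qquad \alpha_{\rm BO}=\sup_{v>0}m(v),\quad m(v)=\frac{g(v)}v .$$

In the notation of [7], $\varepsilon^{(t)}=\alpha v_t$ and $V^{(t)}=\alpha s_t$, and each value of the nonconvexity parameters $(\lambda,a)$ gives one penalty. There, $s_t$ follows a self-consistent update. That update and its damped versions are special cases of our definition.

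## 3. Analysis of the spinodal point

In this section we drop the subscript $v$. Primes on $\mu$ and $p$ denote derivatives in $y$. Put

$$S=-p'/p=(y-\mu)/v,\qquad b=S\mu'.$$

The heat equation $\partial_vp=p''/2$ gives

$$\partial_v\mu=\tfrac12\mu''-b. \tag{6}$$

As Sec. 4 shows, changing the step of a fixed penalty moves its estimator along $b$. The term $\mu''/2$ has no such counterpart. This reflects the known relation of posterior means and proximal maps to viscous and inviscid Hamilton–Jacobi equations [17].

Differentiating $g=\rho-\|\mu\|^2$ with (6) and integrating by parts yields the standard derivative formulas (cf. [18]) in the form

$$g'=\|\mu'\|^2>0,\qquad g''=-\|\mu''\|^2+4\langle\mu'',b\rangle-2\|b\|^2. \tag{7}$$

Also $m=\mathbb E\mu'(Y)$, since $v\mu'$ is the posterior variance. We define

$$\Gamma=-\tfrac12g'',\qquad \Lambda=\min_{c\in\mathbb R}\big\|\tfrac12\mu''-cb\big\|^2. \tag{8}$$

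**Proposition 1.** *For every $\rho\in(0,1)$, the function $m$ has exactly one critical point $v_*$, and $m(v_*)=\alpha_{\rm BO}>\rho$. At $v_*$,*

$$0<\Gamma<\Lambda.$$

The proof occupies the next three subsections.

### 3.1. Reduction to moments

Set

$$\gamma=\frac1{1+v},\qquad \nu=v(1+v),\qquad W=\frac{y^2}{\nu},\qquad \kappa=\frac{\rho\sqrt{v\gamma}}{1-\rho}.$$

The posterior probability of $X=0$ is $\omega=(1+\kappa e^{W/2})^{-1}$. We have $p=\rho\phi_{1+v}/(1-\omega)$ and

$$\begin{aligned}
\mu&=\gamma(1-\omega)y, & \mu''&=\gamma\frac Wy(1-\omega)\,\omega\,\{3+W(2\omega-1)\},\\
\mu'&=\gamma(1-\omega)(1+W\omega), & b&=\gamma\frac Wy(1-\omega)(v+\omega)(1+W\omega).
\end{aligned} \tag{9}$$

In particular, $\mu'$ lies between two positive constants, locally uniformly in $v$.

Under the density $\phi_{1+v}$, the variable $W$ is distributed as $G^2/v$. Denote this average by $\mathbb E_1$, and put

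$$e_{jk}=\mathbb E_1[W^j\omega^k],\qquad d_{jk}=e_{jk}-e_{j,k+1}=\mathbb E_1[W^j\omega^k(1-\omega)]>0.$$

Gaussian integration by parts gives $\mathbb E_1[F+2W\,dF/dW]=v\,\mathbb E_1[WF]$. Since $d\omega/dW=-\omega(1-\omega)/2$, it follows that

$$(2j+1)e_{jk}=k\,d_{j+1,k}+v\,e_{j+1,k}, \tag{10}$$

$$(k+v)d_{j+1,k}=(2j+1)d_{jk}+(k+1)d_{j+1,k+1}. \tag{11}$$

Let $I_1,I_2,I_3,\hat\Gamma,\hat\Lambda$ denote $\|\mu''\|^2,\langle\mu'',b\rangle,\|b\|^2,\Gamma,\Lambda$, each divided by $\rho\gamma^3/v$. Expanding (9), we obtain

$$\begin{aligned}
I_1&=9d_{12}+12d_{23}-6d_{22}+4d_{34}-4d_{33}+d_{32},\\
I_2&=3d_{12}+5d_{23}-d_{22}+2d_{34}-d_{33}+v(3d_{11}+5d_{22}-d_{21}+2d_{33}-d_{32}),\\
I_3&=d_{12}+2d_{23}+d_{34}+2v(d_{11}+2d_{22}+d_{33})+v^2(d_{10}+2d_{21}+d_{32}).
\end{aligned}$$

Now use (11) with $(j,k)=(1,1),(1,2),(2,2),(2,3)$, together with $v^2d_{10}=v-v^2e_{11}$. The result is

$$\begin{aligned}
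I_1&=\tfrac{5+4v}{3}d_{22}+\tfrac{1+\nu}{3}d_{32}-2d_{23},\\
I_2&=v^2d_{21}+\tfrac{1-v}{6}d_{22}+\tfrac{2+5\nu}{6}d_{32}-\tfrac12d_{23},\\
I_3&=v-v^2e_{11}+2vd_{11}+2v^2d_{21}-\tfrac{7(1-v)}{12}d_{22}+\tfrac{2+7\nu}{4}d_{32}-\tfrac14d_{23}.
\end{aligned} \tag{12}$$

By (7), $2\hat\Gamma=I_1-4I_2+2I_3$, so

$$2\hat\Gamma=2v-2v^2e_{11}+4vd_{11}+\tfrac{19v-1}{6}d_{22}+\tfrac\nu2d_{32}-\tfrac12d_{23}. \tag{13}$$

Similarly, $m=\rho\gamma(1+e_{11})$ and $g'=\rho\gamma^2(1-e_{01}+2d_{11}+d_{22})$. From (10),

$$e_{01}=d_{11}+ve_{11},\qquad e_{11}=d_{11}+e_{12}=d_{11}+\tfrac13(2d_{22}+ve_{22}). \tag{14}$$

Therefore

$$vm'=g'-m=\tfrac13\rho\gamma^2\,(d_{22}-3v-6ve_{11}-ve_{22}). \tag{15}$$

### 3.2. Uniqueness of the spinodal point

Let $v$ be any critical point of $m$. By (14) and (15),

$$(1-4v)d_{22}=3v+6vd_{11}+v(1+2v)e_{22}. \tag{16}$$

Equation (10) gives $e_{22}=d_{22}+e_{23}\ge d_{22}+\frac35d_{33}$. By the Cauchy–Schwarz inequality, $d_{22}^2\le d_{11}d_{33}$, so $6d_{11}+\frac35d_{33}\ge3d_{22}$. The right side of (16) thus exceeds $4vd_{22}$. This proves the first of the bounds

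$$v<\tfrac18,\qquad d_{32}\ge\frac{5d_{22}}{2+v}+\frac{15d_{23}}{(2+v)(3+v)}\ge2d_{22}+2d_{23}, \tag{17}$$

and the second follows from (11).

By (15), $ve_{22}\le d_{22}$. Hence (14) gives $e_{11}\le d_{11}+d_{22}$. Since $1-\omega$ increases with $W$, Chebyshev's association inequality under the weight $W^2\omega^2$ gives $d_{32}e_{22}\ge e_{32}d_{22}$. Thus $ve_{32}\le d_{32}$, and (10) yields $e_{22}\le\frac35d_{32}$.

In (13), use $\nu\ge v$ and the bound $d_{23}\le(2+v)d_{22}/3$ from (11). The coefficient of $d_{22}$ becomes $3v-\frac12$. Substituting for $-\frac12d_{22}$ from (15), we get

$$\begin{aligned}
2\hat\Gamma/v&\ge\tfrac12-(3+2v)e_{11}+4d_{11}+3d_{22}+\tfrac12(d_{32}-e_{22})\\
&\ge\tfrac12+(1-2v)d_{11}-2vd_{22}+\tfrac15d_{32}>0,
\end{aligned}$$

where the last step uses (17). At a critical point, $vm''=g''=-2\Gamma$. Every critical point is therefore a strict local maximum, so there is at most one.

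As $v\to0$, we have $\kappa\asymp\sqrt v$. The contribution of $1\le W\le2$ shows that $e_{11}$ is at least of order $\sqrt v$. The bound $\omega\le\kappa^{-1/2}e^{-W/4}$ shows that $e_{11}=O(v^{1/4})$. Hence $m(v)\to\rho$ strictly from above. Since also $m(v)\le\rho/v$, the supremum of $m$ exceeds $\rho$ and is attained.

### 3.3. Comparison of the two curvatures

Let $v=v_*$. By (12) and (17), $I_2>0$ and

$$2I_3-I_2=2v^2d_{10}+4vd_{11}+3v^2d_{21}-\tfrac43(1-v)d_{22}+\tfrac{2+8\nu}{3}d_{32}>0.$$

The minimizer $c=I_2/(2I_3)$ in (8) therefore lies in $(0,1)$. With this $c$,

$$\hat\Lambda-\hat\Gamma=-\tfrac14I_1+(2-c)I_2-(1-c^2)I_3.$$

By (10), $e_{22}\ge\frac25d_{32}$ and $e_{11}\ge\frac13d_{21}$. The first bound and (16) give

$$v+2vd_{11}+\tfrac2{15}\nu d_{32}\le\tfrac{1-4v}{3}d_{22}. \tag{18}$$

Consequently,

$$I_3\le\tfrac53v^2d_{21}-\tfrac{1+3v}{4}d_{22}+\big(\tfrac12+\tfrac{97}{60}\nu\big)d_{32}-\tfrac14d_{23}.$$

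Inserting this bound and (12), we find

$$\begin{aligned}
\hat\Lambda-\hat\Gamma\ge{}&v^2\big(\tfrac13-c+\tfrac53c^2\big)d_{21}-\tfrac14(1-c)^2d_{23}\\
&+\Big[\tfrac16-\tfrac c6-\tfrac{c^2}4+v\big(\tfrac1{12}+\tfrac c6-\tfrac34c^2\big)\Big]d_{22}\\
&+\Big[\tfrac1{12}-\tfrac c3+\tfrac{c^2}2+\nu\big(-\tfrac1{30}-\tfrac56c+\tfrac{97}{60}c^2\big)\Big]d_{32}.
\end{aligned}$$

The coefficient of $d_{21}$ is positive. Put $x=c-\frac13$. The quadratic multiplied by $v$ in the second line equals $\frac12(x-\frac13)^2-\frac54x^2$. The quadratic multiplied by $\nu$ is always greater than $-\frac17$. Since $v<\frac18$ and $\nu<\frac17$,

$$\begin{aligned}
\hat\Lambda-\hat\Gamma&\ge\big(\tfrac1{12}-\tfrac x3-\tfrac{x^2}2\big)d_{22}+\big(\tfrac1{144}+\tfrac{x^2}2\big)d_{32}-\big(\tfrac19-\tfrac x3+\tfrac{x^2}4\big)d_{23}\\
&\ge\big(\tfrac7{72}-\tfrac x3+\tfrac{x^2}2\big)(d_{22}-d_{23})+\big(\tfrac1{144}+\tfrac{x^2}2\big)(d_{32}-2d_{22}-2d_{23}).
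\end{aligned} \tag{19}$$

The first term of the last line is positive, because its quadratic factor is at least $\frac1{24}$ and $d_{22}>d_{23}$. The second is nonnegative by (17). This proves Proposition 1. ∎

From now on, $\Gamma$, $\Lambda$ and $c$ are evaluated at $v_*$, and we set

$$r=\frac\Gamma\Lambda\in(0,1),\qquad q=\frac{1-\sqrt r}{1+\sqrt r}\in(0,1). \tag{20}$$

### 3.4. Comment on the dense and sparse limits

Let $\epsilon=1-\rho\to0$ and $v=\epsilon^{4/3}w$, with $w$ in a compact subset of $(0,\infty)$. Then $\kappa\to\infty$ and $\omega\sim\kappa^{-1}e^{-W/2}$ uniformly. Hence $e_{11}$, $d_{11}$ and $d_{21}$ tend to zero, and

$$e_{22}\sim d_{22}\sim3\cdot2^{-5/2}w^{-3/2}v,\qquad d_{32}\sim\tfrac52d_{22},\qquad d_{23}=o(d_{22}).$$

By (15), $m'$ changes sign at $w=2^{-5/3}+o(1)$, which locates $v_*$. There $d_{22}\sim3v_*$, and (12) gives $(I_1,I_2,I_3)/v_*\to(\frac{15}2,3,3)$. Thus $\Gamma\to\frac34$ and $\Lambda\to\frac98$.

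Applying (4) to the identity function gives $1-m=v\|S\|^2$. Since $\mu'\to1$ uniformly, $\|S\|^2\sim\|b\|^2\to3$. We conclude that

$$r\to\tfrac23,\qquad q\to5-2\sqrt6,\qquad 1-\alpha_{\rm BO}\sim3\cdot2^{-5/3}(1-\rho)^{4/3}\qquad(\rho\to1). \tag{21}$$

Next let $\rho\to0$, so that $\kappa\to0$ at $v_*$. By (13) and (18), $\hat\Gamma=O(d_{22})$. By (19), $\hat\Lambda\ge(d_{32}-4d_{22})/144$. The ratio $d_{32}/d_{22}$ is the mean of $W$ under the weight

$$W^{3/2}e^{(1-v_*)W/2}(1+\kappa e^{W/2})^{-3}\,dW.$$

Its total mass diverges because $v_*<\frac18$, while its mass on each bounded interval stays bounded. Hence $d_{32}/d_{22}\to\infty$, so $r\to0$ and $q\to1$.

## 4. Range of noise levels served by one penalty

In this section $\mu$, $b$, $p$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $v_*$. We show that $\sqrt\Lambda$ is the least rate at which the estimators of one penalty separate from the posterior mean as the noise level changes.

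**Lemma 2.** *Let $h\to0$ along a sequence. For each term, let $\eta$ and $\tilde\eta$ be estimators of one penalty; the penalty and both steps may vary along the sequence. Suppose that $|v-v_*|$, $|\tilde v-v_*|$, $\|\eta-\mu_v\|_v$ and $\|\tilde\eta-\mu_{\tilde v}\|_{\tilde v}$ are all $O(h)$. Then*

$$\|\eta-\mu_v\|_v+\|\tilde\eta-\mu_{\tilde v}\|_{\tilde v}\ge\sqrt\Lambda\,|v-\tilde v|-o(h).$$

*Proof.* By symmetry, let the steps be $s$ and $\theta s$ with $\theta\le1$. On every compact interval, both estimators are within $O(h)$ of $\mu$ in $L^2$. They are monotone and $\mu$ is continuous, so they converge to $\mu$ locally uniformly. In particular, their largest jump on a compact interval tends to zero. The generalized inverses

$$\xi(z)=\inf\{y:\eta(y)\ge z\},\qquad\tilde\xi(z)=\inf\{y:\tilde\eta(y)\ge z\}$$

converge locally uniformly to $\mu^{-1}$.

Apply (3) with $y\downarrow\xi(z)$ and $\tilde y\uparrow\tilde\xi(z)$, so that $\tilde x<z\le x$. Then apply it with the opposite one-sided limits, so that $x<z\le\tilde x$. In both cases $(x+\tilde x)/2=z+o(1)$. The two inequalities give $\tilde\xi(z)=\theta\xi(z)+(1-\theta)(z+o(1))$, and therefore

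$$\xi(z)-\tilde\xi(z)=(1-\theta)\big(\mu^{-1}(z)-z+o(1)\big) \tag{22}$$

locally uniformly in $z$.

Fix $\varphi\in C_c^\infty(\mathbb R)$, and choose a function $H$ with $H'(\mu(y))=\varphi(y)p(y)$. By Fubini's theorem,

$$\int\{H(\tilde\eta(y))-H(\eta(y))\}\,dy=\int H'(z)\{\xi(z)-\tilde\xi(z)\}\,dz.$$

Both integrands eventually vanish outside a fixed compact set. Expand the left side around $\mu(y)$. On the right side, use (22) and substitute $z=\mu(y)$. This gives

$$\langle\varphi,\tilde\eta-\eta\rangle=(1-\theta)\big(v_*\langle\varphi,b\rangle+o(1)\big)+O(h^2). \tag{23}$$

The left side is $O(h)$. Choosing $\varphi$ with $\langle\varphi,b\rangle\ne0$ shows that $1-\theta=O(h)$.

Now take $\varphi\perp b$ with $\|\varphi\|=1$. By (23), $\langle\varphi,\tilde\eta-\eta\rangle=o(h)$. By (6),

$$\langle\varphi,\mu_{\tilde v}-\mu_v\rangle=(\tilde v-v)\langle\varphi,\tfrac12\mu''\rangle+o(h).$$

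The ratios $p_v/p$ and $p_{\tilde v}/p$ tend to $1$ uniformly on the support of $\varphi$. Subtracting the two relations and using the Cauchy–Schwarz inequality, we obtain

$$|v-\tilde v|\,|\langle\varphi,\tfrac12\mu''\rangle|\le\|\eta-\mu_v\|_v+\|\tilde\eta-\mu_{\tilde v}\|_{\tilde v}+o(h).$$

Such $\varphi$ are dense in the unit sphere of $b^\perp$. The supremum of $|\langle\varphi,\frac12\mu''\rangle|$ over them is therefore $\sqrt\Lambda$. ∎

This rate is attained by the penalties of Gribonval [16]. For $w>0$, define $J_w$ by $J_w'(x)=\mu_w^{-1}(x)-x$. Its estimator with step $1$ is $\mu_w$.

**Lemma 3.** *For $v$ and $w$ near $v_*$, the penalty $J_w$ has a Lipschitz estimator $\eta_{w,v}$ such that*

$$\|\eta_{w,v}-\mu_v\|_v=(\sqrt\Lambda+o(1))\,|v-w|\qquad(v,w\to v_*).$$

*Proof.* Since $\mu_w'$ is bounded, the objective in (2) is strongly convex for $s$ near $1$. Its minimizer is the Lipschitz function $\eta=(\mathrm{id}+sJ_w')^{-1}$. It satisfies $\partial_s\eta=-\eta'\,(y-\eta)/s$, which equals $-v_*b$ at $s=1$ and $w=v_*$.

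Choose $s=1+(1-c)(v-w)/v_*$. Then $\eta_{w,v}-\mu_v$ vanishes at $v=w$. Its derivative in $v$ is jointly continuous and uniformly $O(1+|y|)$. By (6), this derivative equals $-(\frac12\mu''-cb)$ at $v=w=v_*$. Dominated convergence completes the proof. ∎

## 5. Reconstruction limit under nonconvexity control

**Theorem 1.** *For the noiseless Bernoulli–Gaussian model with any $\rho\in(0,1)$, the SE limits of Sec. 2.2 satisfy $\alpha_n>\alpha_{\rm BO}$ for every $n\ge1$, and*

$$\lim_{n\to\infty}(\alpha_n-\alpha_{\rm BO})^{1/n}=q,$$

*where $q$ is given by (20). Moreover, $q\to5-2\sqrt6$ as $\rho\to1$, and $q\to1$ as $\rho\to0$.*

The limits of $q$ were derived in Sec. 3.4. For the rest we use the expansion

$$\alpha_{\rm BO}\,w-g(w)=(\Gamma+o(1))\,u^2,\qquad w=v_*+u,\quad u\to0. \tag{24}$$

### 5.1. Lower bound

Suppose that $v_t\to0$ in (5). For each level $w\in(0,v_0]$, there is a time $t$ with $v_t\ge w>v_{t+1}$. We say that $\eta_t$ *crosses* $w$. By (4), at such a time,

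$$\{g(v_t)-g(w)\}+\|\eta_t-\mu_{v_t}\|_{v_t}^2<\alpha w-g(w). \tag{25}$$

Both terms on the left are nonnegative. Since $g(v_*)<\rho$, we have $v_*<\rho/\alpha_{\rm BO}$. Taking $w=v_*$ in (25) thus shows that no $\alpha\le\alpha_{\rm BO}$ is achievable. Write $\alpha=\alpha_{\rm BO}+\delta$ with $\delta>0$.

Fix $Q\in(0,q)$. We claim that the following holds for all sufficiently small $h_0>0$, independently of the penalties and of $k$. If $\sqrt\delta\le h_0^2Q^k$, then no penalty has estimators crossing two of the $2k+2$ levels

$$v_*\pm h_0Q^j,\qquad j=0,\dots,k. \tag{26}$$

For small $h_0$, all these levels lie in $(0,v_0]$.

Suppose that the claim fails along a sequence $h_0\to0$, at two levels $v_*+u$ and $v_*+\tilde u$. Put $h=|u|+|\tilde u|$, so that $\delta=o(h^2)$. By (24), (25) and $g'>0$, the noise levels at the two crossings are $v_*+u+O(h^2)$ and $v_*+\tilde u+O(h^2)$. The distances of the two estimators from the corresponding posterior means are at most $\sqrt\Gamma|u|+o(h)$ and $\sqrt\Gamma|\tilde u|+o(h)$. Lemma 2 then gives

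$$|u-\tilde u|\le(\sqrt r+o(1))\,h.$$

However, distinct levels in (26) satisfy

$$\frac{|u-\tilde u|}{h}\ge\frac{1-Q}{1+Q}>\frac{1-q}{1+q}=\sqrt r.$$

This contradiction proves the claim.

Given $n$ penalties, take $k=\lfloor n/2\rfloor$. Since $2k+2>n$, success requires $\sqrt\delta>h_0^2Q^k$. Hence

$$\alpha_n-\alpha_{\rm BO}\ge h_0^4\,Q^n\qquad\text{for every }n\ge1. \tag{27}$$

### 5.2. Protocol attaining the rate

Fix $Q\in(q,1)$, a sufficiently small $h_0>0$, and an integer $k\ge1$. We assign an estimator to every $v\in(0,\rho/\alpha_{\rm BO}]$. Write $v=v_*+u$.

*Near the spinodal point.* For $h=h_0Q^j$ with $0\le j<k$, consider the two intervals $\pm u\in[Qh,h]$. On each, use $\eta_{w,v}$ from Lemma 3 with $w=v_*\pm2Qh/(1+Q)$. Then

$$|v-w|\le\frac{1-Q}{1+Q}\,|u|,\qquad \frac{1-Q}{1+Q}<\sqrt r.$$

By (4), (24) and Lemma 3, $R(\eta_{w,v},v)\le\alpha_{\rm BO}v$, provided that $h_0$ is small enough. This uses $2k$ penalties.

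On the central interval $|u|\le h_0Q^k$, use $\eta_{v_*,v}$. Its risk is at most $(\alpha_{\rm BO}+CQ^{2k})v$, with $C$ independent of $k$.

*Near perfect reconstruction.* Use MCP with parameters $\lambda>0$ and $a>1$, that is, the even penalty with $J'(x)=(\lambda-x/a)_+$ for $x>0$. Take the step $s=\ell\sqrt v/\lambda$, where $\ell>0$ is a constant and $v$ is small enough that $s<a$. The estimator is Lipschitz. It vanishes for $|y|\le\ell\sqrt v$ and equals $y$ for $|y|>a\lambda$. Everywhere, $|\eta(y)|\le|y|$ and $|\eta(y)-y|\le\ell\sqrt v$. Hence

$$\limsup_{v\to0}\frac{R(\eta,v)}v\le\rho+\mathbb E[G^2;|G|>\ell]+\mathbb P(0<|X|\le a\lambda)\,\mathbb E(|G|+\ell)^2.$$

Since $\alpha_{\rm BO}>\rho$, the right side is below $\alpha_{\rm BO}$ if we take $\ell$ large and then $\lambda$ small. One penalty thus gives $R<\alpha_{\rm BO}v$ on an interval $(0,v_-)$.

*Remaining noise levels.* These form a compact set on which $m<\alpha_{\rm BO}$, by Proposition 1. For each $w$ in this set, $R(\mu_w,v)<\alpha_{\rm BO}v$ for all $v$ near $w$. Finitely many penalties $J_w$ therefore cover the set, and their number does not depend on $k$.

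In total we have used $2k+n_0$ penalties, with $n_0$ independent of $k$. For every $\alpha>\alpha_{\rm BO}+CQ^{2k}$, the recursion (5) with these estimators converges to zero geometrically. Therefore

$$\alpha_{2k+n_0}-\alpha_{\rm BO}\le CQ^{2k}. \tag{28}$$

Since $\alpha_n$ is nonincreasing, letting $Q\to q$ in the rates given by (27) and (28) proves Theorem 1. ∎

### 5.3. A single penalty for dense signals

The constant in (27) comes from a compactness argument. For a single penalty, we can bound the loss explicitly in the dense limit.

**Theorem 2.** *In the setting of Theorem 1,*

$$\limsup_{\rho\to1}\frac{1-\alpha_1}{1-\alpha_{\rm BO}}\le(2\sqrt2-2)^{2/3}<0.883.$$

*Proof.* Let $\epsilon=1-\rho\to0$ along a sequence, and put $h=\epsilon^{4/3}$. Suppose that some $\alpha\le1-\beta h$ is achievable with one penalty, where $\beta>0$ is fixed. We bound $\beta$ from above.

Fix $\tau_1,\dots,\tau_k>0$. Let $\eta^{(i)}$ cross the level $h\tau_i^2$, at noise $w_i$. Since $g(v)\ge\rho v/(1+v)$, equation (25) gives $w_i\sim h\tau_i^2$.

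In this proof, norms and inner products without a subscript are those of $L^2(\phi_1)$. Put

$$D_i(y)=y-\eta^{(i)}(y),\qquad T_i=-p_{w_i}'/\phi_1.$$

The part of $T_i$ that comes from $\rho\phi_{1+w_i}$ converges in norm to $y$. The part that comes from $\epsilon\phi_{w_i}$ has inner product $\epsilon$ with $y$. A Gaussian integral then gives

$$\langle T_i,T_j\rangle\to1+(\tau_i^2+\tau_j^2)^{-3/2}. \tag{29}$$

We have $R(\eta^{(i)},w_i)=w_i-2w_i\langle D_i,T_i\rangle+\|D_i\|_{w_i}^2$, and this is less than $\alpha w_i$. Thus

$$2w_i\langle D_i,T_i\rangle\ge\beta hw_i+\|D_i\|_{w_i}^2.$$

Since $p_{w_i}\ge(1-o(1))\phi_1$, it follows that

$$\|D_i\|=O(h),\qquad\langle D_i,T_i\rangle\ge\tfrac12\beta h,\qquad\tau_i\langle D_i,T_i\rangle\ge\sqrt\beta\,\|D_i\|-o(h). \tag{30}$$

The last bound is the inequality between arithmetic and geometric means.

We next show that the $D_i$ are nearly proportional when tested against the $T_j$. Pass to a subsequence and relabel so that $\eta^{(1)}$ has the largest step $s$. Write the step of $\eta^{(i)}$ as $\theta_is$. Directly from (2),

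$$0\le L_{\theta_is}-\theta_iL_s\le\tfrac12D_1^2. \tag{31}$$

The function $L_{\theta_is}(y)-y^2/2$ is concave, and $L_{\theta_is}'=D_i$ almost everywhere.

Let $\zeta(y)=\zeta_0(\sqrt\epsilon\,y)$, where $\zeta_0\in C_c^\infty$ equals $1$ near the origin. The explicit form of $p_{w_j}$ gives $\|(1-\zeta)T_j\|\to0$ and $|(\zeta p_{w_j}')'|\le C\epsilon^{-1}\phi_1$. Integrating by parts and using (31), we get

$$|\langle D_i-\theta_iD_1,T_j\rangle|\le C\epsilon^{-1}\|D_1\|^2+o(h)=o(h). \tag{32}$$

By (30) and (32), both $\theta_i$ and $\langle D_1,T_i\rangle/h$ are bounded below by positive constants.

Let $T=k^{-1}\sum_j\tau_jT_j$. In the last inequality of (30), use $\|D_i\|\ge\langle D_i,T\rangle/\|T\|$, apply (32), and divide by $\theta_i$. This gives

$$\tau_i\langle D_1,T_i\rangle\ge\sqrt\beta\,\frac{\langle D_1,T\rangle}{\|T\|}-o(h).$$

Average over $i$ and divide by $\langle D_1,T\rangle$, which is positive and of order $h$. By (29),

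$$\beta\le\lim\|T\|^2=\frac1{k^2}\sum_{i,j}\tau_i\tau_j\big\{1+(\tau_i^2+\tau_j^2)^{-3/2}\big\}.$$

Take $\tau_i=Bi/k$ with $B>0$, and let $k\to\infty$. Since $\int_0^1\!\int_0^1xy\,(x^2+y^2)^{-3/2}\,dx\,dy=2-\sqrt2$, dominated convergence yields

$$\beta\le\min_{B>0}\Big\{\frac{B^2}4+\frac{2-\sqrt2}B\Big\}=\tfrac34(4-2\sqrt2)^{2/3}.$$

Dividing by the constant $3\cdot2^{-5/3}$ in (21) proves the theorem. ∎

## 6. Summary and discussion

We have determined how the SE limit of penalty-based AMP approaches the Bayes-optimal algorithmic limit as more penalties are allowed, for noiseless measurements of Bernoulli–Gaussian signals. The gap is positive for every finite number of penalties and decays exponentially with base $q$. In particular, no design of a single separable penalty can replace nonconvexity control if the aim is to reach $\alpha_{\rm BO}$.

The reason lies at the spinodal point. At distance $u$ from it, SE tolerates an excess risk of about $\Gamma u^2$. A penalty matched to the position $u_0$ incurs an excess risk of about $\Lambda(u-u_0)^2$, even with the best step. Because $\Gamma<\Lambda$, each penalty serves only a range of distances whose endpoints have ratio about $q$. The optimal rate is attained by spacing the changes of penalty geometrically on both sides of that point.

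Our matching protocol tunes the step $s_t$. With the self-consistent update of [7], the lower bound (27) still holds, but we have not determined the exact rate. Finite-temperature and replica-symmetry-breaking algorithms [10] use estimators other than (2), so our count of penalties does not apply to them. Finally, the proof of $\Gamma<\Lambda$ uses the Bernoulli–Gaussian form of the posterior. It remains open to characterize the signal distributions for which this inequality holds.
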